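# Scale-Alternating Ascent for Penalized-Likelihood Tomography and Image Restoration

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The SAGE algorithm updates an image one pixel at a time, so that each step is limited only by the Fisher information about that pixel. Its running time still depends on the smallest eigenvalue of the Hessian, and its updates do not exploit fast transforms.**

**This paper gives a randomized ascent method with neither drawback. The image has $p$ pixels in two or more dimensions, obeys box constraints such as nonnegativity, and carries a first-difference penalty of curvature at least $\beta$. For any smooth concave log-likelihood, accuracy $\epsilon$ takes $O(\log^{5/2}p\,\sum_k\sqrt{F_k/\beta}\,\log(1/\epsilon))$ scalar updates, where $F_k$ bounds the curvature of the objective in pixel $k$. For tomography with arbitrary rays and weights, the whole computation costs as much as $\kappa(1+\sigma)$ projections and passes over a complete sinogram, up to logarithmic factors. Here $\kappa$ bounds the variation of the Hessian, and $\sigma^2$ is a bound on single-pixel information divided by $\beta$. For Poisson data we require known positive bounds on the fitted means. With a Fourier-slice projector and bounded $\kappa$ and $\sigma$, planar reconstruction takes nearly linear time. An analogous bound holds for weighted deconvolution.**

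## I. Introduction

Statistical image reconstruction maximizes a log-likelihood minus a roughness penalty, usually over nonnegative images. It accommodates counting noise and missing data, which direct Fourier inversion does not. Direct inversion, however, takes nearly linear time. This paper asks whether the penalized-likelihood estimate can be computed at comparable cost.

Fessler and Hero [1] traced the slowness of the EM algorithm to the excess information in its complete data. Their space-alternating generalized EM (SAGE) method gives each pixel its own, much less informative, hidden data. Two obstacles remain. First, pixel updates act slowly on smooth errors that the data constrain weakly. Second, as noted in [1, Sec. II-D], they forgo the FFT. A sweep through a planar tomography problem with $p$ pixels and about $p$ rays costs order $p^{3/2}$.

Later methods reduce these obstacles without removing them. Suppose that in this planar problem the data and the penalty contribute comparable curvature at a single pixel. The condition number then reaches order $p^{3/2}$ when the rays through some region are missing. Up to logarithms, the standard operation counts compare with ours as follows.

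| Method | Arbitrary weights | Complete, evenly weighted scan |
|---|---|---|
| Accelerated coordinate ascent [2]–[5] | $p^{2}$ | $p^{3/2}$ |
| Accelerated projected gradient [6], fast projector | $p^{7/4}$ | $p^{5/4}$ |
| This paper, fast projector | $p$ | $p$ |

Circulant and low-rank preconditioners [7]–[9] and multiresolution schemes [10]–[12] are effective in practice. The closest in spirit are [10], which coarsens both image and data, and [11], which draws the resolution of the projector at random. We know of no nearly linear bound for any of them under constraints and arbitrary weights. Multilevel analyses of Tikhonov regularization [13] treat unconstrained problems and need a coarse grid that is fine relative to the regularization. Nearly linear solvers exist for the constrained penalty without the data term [14], [15], and for dense unconstrained regression with a bounded averaged condition number [16]. Goldstein [17] performs a coordinate sweep at FFT cost for Fourier measurements, which speeds up each sweep without reducing their number.

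We prove two general results. Theorem 1 removes the smallest eigenvalue from the count of scalar updates, for any smooth concave log-likelihood. Theorem 2 bounds the total arithmetic when the system matrix has cheap coarse approximations. Our main application, Theorem 3, is the problem for which SAGE was designed: nonnegative, roughness-penalized Poisson tomography.

The method combines two devices. The first is to update along tent functions of all widths, giving each width an equal share of the slack in the constraints. Randomized updates over such a redundant family appear in [18], and our Lemma 1 adapts the nonlinear interpolation of Tai [14].

The second device makes the updates cheap. We telescope the system matrix across resolutions, as in multilevel integration [19], and let each term act on its own *hidden image*. A quadratic tie to the true image makes the result a valid bound on the objective. Each resolution can then be visited at its own rate, with no error from stale values. The bound resembles the noise splitting of Feder and Weinstein [20], and it follows up the suggestion in [1, Sec. II-B] of combining SAGE with hierarchies of hidden variables. The inner iteration is the known accelerated coordinate method of [2]–[5].

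Section II presents the method and the general theorems. Sections III and IV treat tomography and restoration. Appendix A analyzes the inner iteration, Appendix B bounds the cost of an update, and Appendix C constructs coarse tomographic projectors.

## II. The Scale-Alternating Algorithm

### A. Problem

Fix $d\ge2$. Let $n=2^J$ with $J\ge1$, and put $p=n^d$ and $K=J+1=O(\log p)$. The pixels are the unit cubes that tile $[0,n]^d$, and images are extended by zero outside. The *roughness norm* is

$$\|x\|_R^2=x'\mathbf Rx=\sum_{k\sim k'}(x_k-x_{k'})^2 ,$$

where the sum is over pairs of pixels sharing a face, including pairs across the boundary. For any positive semidefinite $\mathbf M$ we write $\|x\|_M^2=x'\mathbf Mx$.

We seek the maximizer $\hat\theta$ of

$$\Phi(\theta)=\log f(y;\theta)-\sum_{k\sim k'}\varphi(\theta_k-\theta_{k'})$$

over a nonempty box $\Theta=\{\theta:\theta^{\min}\le\theta\le\theta^{\max}\}$. The bounds may be infinite or equal, so nonnegativity and support constraints are both allowed. Put $\Psi=-\Phi$. We assume that $\Psi$ is twice continuously differentiable near $\Theta$ and that

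$$\nabla^2\Psi\succeq\beta\mathbf R\quad\text{on }\Theta,\qquad\beta>0. \tag{1}$$

This holds when the log-likelihood is concave and $\varphi''\ge\beta$, and it makes $\hat\theta$ exist uniquely. Write $\Delta(\theta)=\Phi(\hat\theta)-\Phi(\theta)$.

We count exact real operations, with unit cost for scalar function evaluations and random draws. Constants depend only on $d$ and, in tomography, on the detector response. Accuracies satisfy $0<\epsilon\le1/2$. In the algorithms and proofs of this section we divide the objective, including any weights, by $\beta$, so that $\beta=1$.

### B. Multiscale Directions

*Definition 1:* The *directions* of level $0$ are the $p$ unit impulses. For $1\le h\le J$, the directions of level $h$ are the tent functions

$$\prod_{r=1}^d\bigl(1-2^{-h}|x_r-\nu_r|\bigr)_+,\qquad \nu\in2^h\mathbb Z^d\cap[0,n]^d,$$

sampled at the pixel centers $x$. List all directions as $b_i$ and put $\mathbf Bc=\sum_ic_ib_i$. For $\theta\in\Theta$, let $\mathcal C(\theta)$ be the box of vectors $c$ satisfying

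$$-\frac1K\min_{k\in\operatorname{supp}b_i}(\theta_k-\theta_k^{\min})\le c_i\le\frac1K\min_{k\in\operatorname{supp}b_i}(\theta_k^{\max}-\theta_k).$$

There are $O(p)$ directions. Each is nonnegative with $\|b_i\|_1\ge1$, and those of any one level sum to $1$ at every pixel.

*Lemma 1:* Let $\theta\in\Theta$.

1. If $c\in\mathcal C(\theta)$, then $\theta+\mathbf Bc\in\Theta$.
2. If $\theta+e\in\Theta$, there is a $c^*$ with $\mathbf Bc^*=e$, $c^*/K\in\mathcal C(\theta)$, and $\|c^*\|^2\le C_1K^2\|e\|_R^2$, where $C_1$ depends only on $d$.

*Proof:* Part 1 holds because $\sum_ib_i(k)=K$ at each pixel $k$.

For part 2, first take an image $v\ge0$ and let $m_i=\min_{\operatorname{supp}b_i}v$. A direction $b_{i'}$ of level $h+1$ equals its interpolant on level $h$:

$$b_{i'}=\sum_{i\text{ of level }h}\omega_{ii'}b_i,\qquad\omega_{ii'}\ge0,\qquad\sum_{i'}\omega_{ii'}=1,\qquad\sum_i\omega_{ii'}\le C.$$

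In particular, $\omega_{ii'}>0$ implies $\operatorname{supp}b_i\subset\operatorname{supp}b_{i'}$. Define $c_i(v)=m_i$ on level $J$, and on the other levels

$$c_i(v)=\sum_{i'}\omega_{ii'}(m_i-m_{i'}).$$

The sum $\mathbf Bc(v)$ telescopes to $v$, and $0\le c_i(v)\le m_i$. Let $o_{i'}$ be the oscillation of $v$ on $\operatorname{supp}b_{i'}$. By Jensen's inequality, the sum of $c_i(v)^2$ over level $h<J$ is at most $C\sum o_{i'}^2$, taken over level $h+1$.

Each support is a box whose sides differ by at most a factor of two. Join a pixel $k$ of the box to a uniformly random pixel of the box by a monotone lattice path that stays within bounded distance of the straight segment. An edge at distance $r$ from $k$ is used only if the endpoint lies in a cone of aperture $O(1/(1+r))$. This has probability $O((1+r)^{1-d})$. The squares of these probabilities, summed over edges, total at most

$$C\sum_{r\le Cn}(1+r)^{1-d}\le CK .$$

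By the Cauchy–Schwarz inequality, the squared deviation of $v_k$ from the mean of $v$ on the box is at most $CK$ times the sum of squared differences inside the box. The same bound follows for $o_{i'}^2$. Supports on one level have bounded overlap, so each level $h<J$ contributes at most $CK\|v\|_R^2$.

Level $J$ has $2^d$ coefficients. Each is at most the value of $v$ at a boundary pixel, hence at most $\|v\|_R$. Thus $\|c(v)\|^2\le C_1K^2\|v\|_R^2$.

Now split $e=e^+-e^-$ into positive and negative parts, and let $c^*=c(e^+)-c(e^-)$. Since $e^+\le\theta^{\max}-\theta$ and $e^-\le\theta-\theta^{\min}$, we have $c^*/K\in\mathcal C(\theta)$. The norm bound follows from $c(e^\pm)\ge0$ and $\|e^+\|_R^2+\|e^-\|_R^2\le\|e\|_R^2$. □

### C. Choosing the Updates

We use accelerated coordinate descent [2], [3] with the square-root sampling of [4], [5]. Appendix A states the iteration and proves the following form of its guarantee.

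*Lemma 2:* Let $\phi$ be convex and twice differentiable on a product of closed convex sets containing $0$, with $\phi(0)=0$. Give each block a Euclidean norm, and let $\|\cdot\|^2$ be the sum of their squares. Suppose the second derivative of $\phi$ along any unit vector of block $i$ is at most $s_i^2$, where $s_i\ge1$, and put $S=\sum_is_i$. Suppose that $\Gamma>0$ and that some feasible $u$ satisfies

$$\|u\|^2\le-\Gamma\phi(u).$$

Then $\lceil S\sqrt{8+4\Gamma}\,\rceil$ steps produce a feasible $x$ with $E\,\phi(x)\le\phi(u)/2$. Each step draws one block, block $i$ having probability $s_i/S$, and evaluates the gradient in that block only.

*Theorem 1:* Assume (1), and let $\partial^2\Psi/\partial\theta_k^2\le F_k$ on $\Theta$. From any $\theta^0\in\Theta$, one can reach $E\,\Delta(\theta)\le\epsilon\Delta(\theta^0)$ with

$$O\Bigl(K^{5/2}\sum_{k=1}^p\sqrt{F_k/\beta}\;\log(1/\epsilon)\Bigr)$$

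scalar updates, each using one derivative of $\Psi$ along a direction $b_i$.

*Proof:* Given $\theta$, apply Lemma 2 to $\phi(c)=\Psi(\theta+\mathbf Bc)-\Psi(\theta)$ on $\mathcal C(\theta)$. By the triangle inequality in the Hessian norm, we may take

$$s_i=\sum_kb_i(k)\sqrt{F_k},\qquad S=K\sum_k\sqrt{F_k}.$$

Here $s_i\ge1$ because $F_k\ge2d$.

Let $e=\hat\theta-\theta$ and $u=c^*/K$. Convexity gives $\phi(u)\le-\Delta(\theta)/K$. By (1) and the optimality of $\hat\theta$, we have $\|e\|_R^2\le2\Delta(\theta)$, so $\|u\|^2\le2C_1\Delta(\theta)$. Thus $\Gamma=2C_1K$ is admissible. A run of $O(S\sqrt K)$ steps therefore multiplies the expected gap by at most $1-1/(2K)$. Repeat $O(K\log(1/\epsilon))$ times. □

Under the same hypotheses, the bound for accelerated pixel updates is $n\sum_k\sqrt{F_k/\beta}\,\log(1/\epsilon)$, since $\mathbf R$ has smallest eigenvalue of order $n^{-2}$. Theorem 1 replaces $n$ by a power of $\log n$. It does not by itself give a fast algorithm, because a wide tent meets most of the rays.

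### D. Hidden Images

Let $\mathbf A$ be an $N\times p$ system matrix and $\mathbf W=\operatorname{diag}\{w_l\}\succeq0$. From now on we assume, for a known $\kappa\ge1$,

$$\mathbf H\preceq\nabla^2\Psi\preceq\kappa\mathbf H\quad\text{on }\Theta,\qquad\mathbf H=\mathbf A'\mathbf W\mathbf A+\beta\mathbf R. \tag{2}$$

The number $\kappa$ measures how far $\Psi$ is from quadratic. It equals $1$ for quadratically penalized weighted least squares, however ill-conditioned $\mathbf H$ may be.

A *level-$j$ image* is an array on the $p_j=p2^{-jd}$ cubes of side $2^j$. Its roughness norm is again the root sum of squared differences between neighbors, with zeros outside. Let $\mathbf Q$ map one level to the next by averaging $2^d$ cells.

The difference between adjacent averages is a mean of $2^d$ sums of two neighboring differences. Jensen's inequality therefore gives

$$\|\mathbf Qm\|_R^2\le2^{2-d}\|m\|_R^2\le\|m\|_R^2. \tag{3}$$

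*Definition 2:* A *cascade* consists of matrices $\mathbf A_j$ from level-$j$ images to $\mathbb R^{N_j}$, for $0\le j\le J$, with $\mathbf A_0=\mathbf A$, and interpolation matrices $\mathbf P_j:\mathbb R^{N_{j+1}}\to\mathbb R^{N_j}$. Put $\mathbf E_0=\mathbf I$ and

$$\mathbf E_j=\mathbf P_0\cdots\mathbf P_{j-1},\qquad\mathbf W_j=\mathbf E_j'\mathbf W\mathbf E_j,\qquad\mathbf D_j=\mathbf A_j-\mathbf P_j\mathbf A_{j+1}\mathbf Q,$$

with $\mathbf D_J=\mathbf A_J$. The cascade has *defects* $\alpha_j$ if

$$\|\mathbf E_j\mathbf D_jm\|_W\le\alpha_j\sqrt\beta\,\|m\|_R\quad\text{for every level-}j\text{ image }m. \tag{4}$$

It has *costs* $T_j$ if a product with $\mathbf A_j$, $\mathbf P_j$, $\mathbf W_j$ or their transposes takes at most $T_j$ operations, where $T_j\ge N_j+p_j$ and $T_{j+1}\le T_j/2$.

The definition gives the telescoping identity $\mathbf A=\sum_j\mathbf E_j\mathbf D_j\mathbf Q^j$. We let the $j$th term act on a free level-$j$ image $\mu_j$, the *hidden image*, and define

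$$q(e,\mu)=\|e\|_R^2+2\Bigl\|\sum_j\mathbf E_j\mathbf D_j\mu_j\Bigr\|_W^2+2K\sum_j\alpha_j^2\,\|\mu_j-\mathbf Q^je\|_R^2. \tag{5}$$

*Lemma 3:* For all $e$ and $\mu$, $\|e\|_H^2\le q(e,\mu)$. If $\mu_j=\mathbf Q^je$ for every $j$, then $q(e,\mu)\le2\|e\|_H^2$.

*Proof:* By telescoping and (4),

$$\|\mathbf Ae\|_W\le\Bigl\|\sum_j\mathbf E_j\mathbf D_j\mu_j\Bigr\|_W+\sum_j\alpha_j\|\mu_j-\mathbf Q^je\|_R .$$

Square this and apply the Cauchy–Schwarz inequality to obtain the first claim. In the second case, $q=\|e\|_R^2+2\|\mathbf Ae\|_W^2$. □

In (5) the projectors act only on the hidden images. An update of the true image therefore needs no projection.

### E. Algorithm

Put $t=1/(2\kappa+K)$ and $\Gamma=C_1K^2+K$. The blocks are the scalars $c_i$ and the hidden images $\mu_j$, the latter with the norm $\|\cdot\|_R$. Their sampling weights are

$$s(c_i)=\sqrt{2d}\,\Bigl(\|b_i\|_1+\sqrt{2K}\sum_j\alpha_j\|\mathbf Q^jb_i\|_1\Bigr),\qquad s(\mu_j)=1+2\sqrt K\,\alpha_j. \tag{6}$$

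**Scale-Alternating Algorithm**

Start from $\theta=\theta^0\in\Theta$ and repeat:

1. Compute $\nabla\Psi(\theta)$ and the box $\mathcal C(\theta)$.
2. For $c\in\mathcal C(\theta)$ and unconstrained $\mu$, define
$$\phi(c,\mu)=2t\,\nabla\Psi(\theta)'\mathbf Bc+\tfrac12\,q(\mathbf Bc,\mu).$$
3. Run the iteration of Lemma 2 on $\phi$ with the weights (6), obtaining $(c,\mu)$.
4. If $\phi(c,\mu)\le0$, replace $\theta$ by $\theta+\mathbf Bc$.

### F. Monotonicity, Convergence, and Cost

*Theorem 2:* Assume (2), and let a cascade with defects $\alpha_j$ and costs $T_j$ be given. The iterates $\theta^i$ lie in $\Theta$, and:

1. $\Phi(\theta^i)$ is nondecreasing.
2. $E\,\Delta(\theta^i)\le\bigl(1-\frac1{4\kappa+2K}\bigr)^i\Delta(\theta^0)$.
3. Each iteration uses one gradient of $\Psi$, and the expected number of other operations is

$$O\Bigl(K^{3/2}\sum_{j=0}^J(1+\alpha_j)(T_j+K^3p_j)\Bigr). \tag{7}$$

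*Proof:* Feasibility follows from Lemma 1. By (2), Lemma 3, and $\kappa\le1/(2t)$,

$$\Psi(\theta+\mathbf Bc)-\Psi(\theta)\le\frac{\phi(c,\mu)}{2t}. \tag{8}$$

This proves part 1.

The weights (6) satisfy the curvature hypothesis of Lemma 2. For $c_i$, use $\|m\|_R\le\sqrt{2d}\,\|m\|_1$. For $\mu_j$, inequality (4) bounds the curvature by $(2+2K)\alpha_j^2\le4K\alpha_j^2$.

Let $e=\hat\theta-\theta$ and $\Delta=\Delta(\theta)$. Expanding $\Psi$ about $\theta$ and about $\hat\theta$, the lower bound in (2) gives

$$\nabla\Psi(\theta)'e+\tfrac12\|e\|_H^2\le-\Delta,\qquad\|e\|_H^2\le2\Delta. \tag{9}$$

Take $c^*$ from Lemma 1 and put $u=t\,(c^*,e,\mathbf Qe,\ldots,\mathbf Q^Je)$. This point is feasible because $t\le1/K$. By Lemma 3 and (9),

$$\phi(u)\le2t^2\,\nabla\Psi(\theta)'e+t^2\|e\|_H^2\le-2t^2\Delta .$$

By Lemma 1, (3), and (9),

$$\|u\|^2\le t^2\,\Gamma\,\|e\|_R^2\le2t^2\,\Gamma\Delta\le-\Gamma\phi(u).$$

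Lemma 2 now gives $E\min\{\phi(c,\mu),0\}\le-t^2\Delta$. By (8), the expected gap falls by at least $t\Delta/2$. This proves part 2.

A block of weight $s$ is drawn $O(Ks)$ times in expectation. Appendix B shows that a step costs $O(K^2)$ on $c_i$ and $O(T_j+Kp_j)$ on $\mu_j$. Since each level of directions sums to one, $\sum_i\|\mathbf Q^jb_i\|_1=Kp_j$. Hence

$$\sum_is(c_i)=O\Bigl(Kp+K^{3/2}\sum_j\alpha_jp_j\Bigr).$$

Adding the costs of the two kinds of step gives (7). Forming $\mathcal C(\theta)$, $\mathbf B'\nabla\Psi$, and $\mathbf Bc$ takes $O(Kp)$ operations. Evaluating the quadratic $\phi$ takes one gradient query per block. Both are within (7). □

The coarse levels have large defects and are visited often, but they are cheap. The method is fast whenever $\alpha_j$ grows no faster than $T_j$ and $p_j$ shrink.

## III. Example 1: Poisson Tomography

Scale the field of view to $[0,1]^d$, and let $\bar\theta$ be the piecewise-constant function with pixel values $\theta$. Let the detector response $\rho$ be a fixed even probability density of compact support, whose Fourier transform satisfies

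$$|\hat\rho(\xi)|\le C\|\xi\|^{1-d}. \tag{10}$$

Put $\rho_\delta(x)=\delta^{-d}\rho(x/\delta)$. For arbitrary lines $L_1,\ldots,L_N$ and gains $g_l\ge0$, the *tube projector* is

$$[\mathbf A\theta]_l=n\,g_l\int_{L_l}\rho_{1/n}*\bar\theta . \tag{11}$$

The gains represent attenuation and detector efficiency. For $d=2$, the density proportional to $(a^2-\|x\|^2)^{-1/2}$ on a disk of radius $a$ has uniform projections and satisfies (10). So (11) includes the exact strip-integral model used in [1].

Let $T_A$ be the cost of a projection and a backprojection. Direct evaluation of (11) has $T_A=O(Nn)$. Appendix C also defines a *Fourier-slice projector*, a discretization of the same integrals with

$$T_A=O(N+K^dn^{2d-2}).$$

Projectors of this general type are used as system matrices in [21]. Here $n^{2d-2}$ is the order of the size of a complete sinogram.

The data are independent counts $y_l\sim\text{Poisson}\{\bar y_l(\theta)\}$, where $\bar y_l(\theta)=[\mathbf A\theta]_l+r_l$. Let $\hat\theta$ maximize the penalized likelihood over nonnegative images with positive means. We assume that numbers $\kappa\ge1$ and $\underline y_l>0$ are known such that

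$$\beta\le\varphi''\le\kappa\beta,\qquad\underline y_l\le\bar y_l(\hat\theta)\le\sqrt\kappa\;\underline y_l. \tag{12}$$

For the tube projector with positive background, one may take $\underline y_l=r_l$. Then $\sqrt\kappa$ must bound the ratio of fitted counts to background counts. The speedup of ML-SAGE-2 in [1] also relies on a positive background.

Put $w_l=y_l/(\kappa\underline y_l^2)$. This is at most the observed information $y_l/\bar y_l(\hat\theta)^2$ of the $l$th count.

Assign each line to a coordinate axis along which its direction has a largest component. With that axis listed first, write the line as $\{(z,a_l+zv_l):z\in\mathbb R\}$, where $\|v_l\|_\infty\le1$. A *bin* is a cell of the grid of spacing $1/n$ in the $(a,v)$ space of one axis. Define

$$\bar w=\max_{\text{bins}}\sum_{l\in\text{bin}}w_lg_l^2,\qquad\sigma^2=\frac{n^{d-1}\,\bar w}{\beta}. \tag{13}$$

A complete scan has about $n^{d-1}$ views. Thus $\sigma^2\beta$ is the order of the information about one pixel when every bin carries weight $\bar w$.

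*Theorem 3:* Let $\mathbf A$ be the tube projector or the Fourier-slice projector, for any lines and gains, and assume (12). One can compute $\theta\ge0$ with

$$E\,\|\theta-\hat\theta\|_H^2\le\epsilon\,\|\hat\theta\|_H^2$$

in an expected number of operations

$$O\Bigl((\kappa+K)(1+\sigma)\,K^{3/2}\,\bigl(T_A+N+K^{d+1}n^{2d-2}\bigr)\log\frac\kappa\epsilon\Bigr). \tag{14}$$

For the tube projector with $\underline y_l=r_l$, the output also satisfies $E\,\Delta(\theta)\le\epsilon\Delta(0)$.

*Proof:* Outside the interval $[\underline y_l,\sqrt\kappa\,\underline y_l]$, replace the function $z-y_l\log z$ by its second-order Taylor polynomial at the nearer endpoint. The second derivative then lies in $[w_l,\kappa w_l]$ everywhere, so the modified objective $\tilde\Psi$ satisfies (2). It has the same gradient as $\Psi$ at $\hat\theta$. Hence $\hat\theta$ minimizes it over the orthant.

Appendix C constructs a cascade with $\alpha_j=C\sigma2^{j(d+1)/2}$ and

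$$T_0=C(T_A+N+K^d n^{2d-2}),\qquad T_j=CK^d(n/2^j)^{2d-2}\quad(j\ge1).$$

Since $(d+1)/2<d\le2d-2$, the sum in (7) is dominated by its first term. Running the algorithm on $\tilde\Psi$ from $\theta^0=0$ for $O((\kappa+K)\log(\kappa/\epsilon))$ iterations costs (14). By Theorem 2, it reduces the expected gap by the factor $\epsilon/\kappa$.

Complementary slackness gives $\nabla\tilde\Psi(\hat\theta)'\hat\theta=0$, so the initial gap is at most $\frac\kappa2\|\hat\theta\|_H^2$. The final gap is at least $\frac12\|\theta-\hat\theta\|_H^2$. This proves the norm bound.

For the tube projector with $\underline y_l=r_l$, only the extension beyond the right endpoint is used on the orthant. The second derivative of $z-y_l\log z$ is nonincreasing, so $\tilde\Psi\ge\Psi$ there. Equality holds at $0$ and at $\hat\theta$, which gives the last claim. □

For $d=2$, $N=O(p)$, bounded $\kappa$ and $\sigma$, and the Fourier-slice projector, (14) becomes

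$$O\bigl(p\log^{11/2}p\;\log(1/\epsilon)\bigr).$$

At any fixed accuracy this is asymptotically less than the cost of one SAGE sweep with a direct projector. With exact strip integrals, one adds $O(\log^{5/2}p\,\log(1/\epsilon))$ projections and backprojections.

No lower bound on the weights is used. The result therefore covers fan-beam, limited-angle, truncated, and exterior scans. The same cascade applies to penalized weighted least squares with any weights and any box. In that case only the penalty contributes to $\kappa$.

The condition that $\sigma$ be bounded has a familiar meaning, which the proofs do not use. In an evenly weighted scan, the data and the penalty have symbols proportional to $\sigma^2/\|\xi\|$ and $\|\xi\|^2$. The resolution is then about $\sigma^{-2/3}$ pixels (cf. [22]). Bounded $\sigma$ says that the grid is fine enough to display the resolution selected by the penalty.

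## IV. Example 2: Gaussian Image Restoration

Pad the image with zeros to a periodic grid of side $2n$, and let $\mathbf A\theta=a*\theta$ for a real kernel $a$. Take

$$\Psi(\theta)=\tfrac12\|y-\mathbf A\theta\|_W^2+\sum_{k\sim k'}\varphi(\theta_k-\theta_{k'}),$$

where $0\le w_l\le\bar w$ and $\beta\le\varphi''\le\kappa\beta$. Zero weights represent missing samples. With $\hat a(\xi)$ the transfer function at the grid frequencies $\xi\in(-\pi,\pi]^d$, put

$$\gamma=\max_\xi\,(\|\xi\|+1/n)\,|\hat a(\xi)|,\qquad\sigma=\gamma\sqrt{\bar w/\beta}.$$

For a planar Gaussian blur of unit mass and width $b\in[1,n]$, both $\gamma$ and $\|a\|$ have order $1/b$. In that case $\sigma^2\beta$ is again the order of the single-pixel information at weight $\bar w$.

*Theorem 4:* For any such kernel and weights, any box $\Theta$, and any $\theta^0\in\Theta$, the algorithm reaches $E\,\Delta(\theta)\le\epsilon\Delta(\theta^0)$ in an expected

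$$O\bigl((\kappa+K)(1+\sigma)\,p\,K^{11/2}\log(1/\epsilon)\bigr)$$

operations.

*Proof:* For a level-$j$ image $m$, let $\bar m$ be its piecewise-constant extension to the pixel grid, and put $h=2^j$. Let $\Pi_0=\mathbf I$. For $j\ge1$, let $\Pi_j$ retain the frequencies with $\|\xi\|_\infty<\pi/h$.

For $j\ge1$, let $\mathbf A_jm$ list the coefficients of $\Pi_j(a*\bar m)$ in a real Fourier basis. Let $\mathbf P_0$ be Fourier synthesis, and let the other $\mathbf P_j$ pad with zeros. A product with $\mathbf A_j$ is an FFT of size $O(p_j)$ followed by a multiplier. A product with $\mathbf W_j$ is a convolution of size $O(p_j)$ with Fourier coefficients of the weights. Thus $T_j=CKp_j$.

For $j<J$,

$$\mathbf E_j\mathbf D_jm=(\Pi_j-\Pi_{j+1})(a*\bar m)+\Pi_{j+1}(a*g),\qquad g=\bar m-\overline{\mathbf Qm}.$$

Shifting $\bar m$ by at most $h$ pixels along an axis changes it by at most $h^{d/2}\|m\|_R$ in Euclidean norm. Averaging over these shifts and using Parseval's identity gives

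$$\|(\mathbf I-\Pi_{j+1})\bar m\|\le Ch^{d/2}\|m\|_R .$$

On the frequencies involved, $|\hat a|\le\gamma h$. The first term therefore has norm at most $C\gamma h^{1+d/2}\|m\|_R$.

The image $g$ has norm at most $Ch^{d/2}\|m\|_R$ and has zero mean on each cell of side $2h$. The Poincaré inequality on these cells gives $|g'x|\le Ch\|g\|\|\nabla x\|$ for every periodic array $x$, where $\nabla$ denotes first differences. Take $x$ to be the correlation of $a$ with a unit vector. Then $\|\nabla x\|\le\gamma$, so $\|a*g\|\le C\gamma h\|g\|$. The second term thus obeys the same bound as the first.

For $j=J$, that bound follows from $|\hat a|\le\gamma n$. Hence we may take $\alpha_j=C\sigma2^{j(1+d/2)}$. Since $d\ge2$,

$$\sum_j(1+\alpha_j)p_j=O((1+\sigma)Kp).$$

Theorem 2 completes the proof. □

## V. Discussion

The principle proposed in [1] was that the information about the parameter being updated should govern the speed of reconstruction. Theorem 1 makes this a global bound on the number of updates. Theorem 3 makes it a bound on running time for tomography, and Theorem 4 does so for restoration. None of these bounds involves the smallest eigenvalue of the Hessian.

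The algorithm is not a SAGE algorithm in the strict sense. Its surrogate is a quadratic bound rather than a conditional expectation, and its inner iteration uses momentum. It is monotone from one outer iteration to the next without evaluating the likelihood. In the Poisson example, that monotonicity refers to the modified objective.

Several restrictions remain. The penalty must have curvature bounded below, which excludes total variation, and it includes differences across the boundary. The Poisson bound needs the brackets (12). Nearly linear total time in tomography is proved for the planar Fourier-slice discretization, whose entries need not be nonnegative. For exact strips the cost is that of polylogarithmically many projections, when $\kappa$ and $\sigma$ are bounded. In three dimensions, (14) includes the size $n^4$ of a complete sinogram even if fewer rays are measured. We have not shown that the dependence on $\sigma$ or $\kappa$ is necessary, optimized the logarithms, or tested the method numerically.

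## Appendix A
## The Inner Iteration

The argument follows [2], [3]. Put $\pi_i=s_i/S$, $x^0=z^0=0$, and $\tau_0=1/S$. Define $\tau_{k+1}\in(0,\tau_k)$ by $\tau_{k+1}^2=(1-\tau_{k+1})\tau_k^2$.

At step $k$, set $\eta^k=(1-\tau_k)x^k+\tau_kz^k$ and draw block $i$ with probability $\pi_i$. Let

$$\tilde z_i=\arg\min_{\zeta\text{ feasible}}\Bigl\{\nabla_i\phi(\eta^k)'\zeta+\tfrac12\tau_kSs_i\|\zeta-z_i^k\|^2\Bigr\}. \tag{15}$$

Obtain $z^{k+1}$ from $z^k$ by replacing block $i$ with $\tilde z_i$, and set

$$x^{k+1}=\eta^k+\frac{\tau_k}{\pi_i}(z^{k+1}-z^k).$$

*Proof of Lemma 2:* We first check feasibility. We claim that each $x_i^k$ is a convex combination of $z_i^0,\ldots,z_i^k$ in which $z_i^k$ has weight at least $\tau_k/\pi_i$. This holds for $k=0$ because $\tau_0\le\pi_i$. Whether or not block $i$ is drawn,

$$x_i^{k+1}=(1-\tau_k)x_i^k+\Bigl(\tau_k-\frac{\tau_k}{\pi_i}\Bigr)z_i^k+\frac{\tau_k}{\pi_i}z_i^{k+1}.$$

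The resulting weight of $z_i^k$ is at least $\tau_k(1-\tau_k/\pi_i)\ge0$. That of $z_i^{k+1}$ is $\tau_k/\pi_i\ge\tau_{k+1}/\pi_i$. The claim follows, so $x^k$ and $\eta^k$ are feasible.

Drop the index $k$ and condition on the past. Define $\tilde z_i$ by (15) for every $i$. The curvature bound gives

$$E\,\phi(x^+)\le\phi(\eta)+\tau\sum_i\Bigl[\nabla_i\phi(\eta)'(\tilde z_i-z_i)+\tfrac12\tau Ss_i\|\tilde z_i-z_i\|^2\Bigr].$$

By strong convexity of the problem (15), the $i$th bracket is at most

$$\nabla_i\phi(\eta)'(u_i-z_i)+\tfrac12\tau S^2\pi_i\bigl(\|u_i-z_i\|^2-\|u_i-\tilde z_i\|^2\bigr).$$

Convexity of $\phi$ gives $\phi(\eta)+\tau\nabla\phi(\eta)'(u-z)\le(1-\tau)\phi(x)+\tau\phi(u)$. Therefore

$$E\Bigl[\frac{\phi(x^+)-\phi(u)}{\tau^2}+\frac{S^2}2\|u-z^+\|^2\Bigr]\le\frac{1-\tau}{\tau^2}\bigl(\phi(x)-\phi(u)\bigr)+\frac{S^2}2\|u-z\|^2 .$$

These inequalities telescope by the definition of $\tau_k$. That definition also gives $1/\tau_{k+1}\ge1/\tau_k+1/2$, so $\tau_{T-1}\le2/T$. Since $\phi(u)\le0=\phi(x^0)$, after $T$ steps

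$$E\,\phi(x^T)-\phi(u)\le\frac{4S^2}{T^2}\Bigl(|\phi(u)|+\tfrac12\|u\|^2\Bigr)\le\frac{S^2(4+2\Gamma)}{T^2}\,|\phi(u)| .$$

The right side is at most $|\phi(u)|/2$ when $T\ge S\sqrt{8+4\Gamma}$. □

## Appendix B
## The Cost of an Update

As in [2], the vectors $x^k$ and $\eta^k$ are not formed during the run. Put $v^0=0$ and

$$v^{k+1}=v^k-\frac{1-\tau_k/\pi_i}{\tau_k^2}\,(z^{k+1}-z^k).$$

Induction gives $\eta^k=z^k+\tau_k^2v^k$ and $x^{k+1}=z^{k+1}+\tau_k^2v^{k+1}$. Each step changes one block of $z$ and one block of $v$.

The gradient of $q$ is linear. It is therefore enough to maintain a vector $(c,\mu)$ under changes to one block, while answering queries for one block of the gradient of $q(\mathbf Bc,\mu)$. We keep one such structure for $z$ and one for $v$.

*Roughness terms.* There are $K+1$ of these in (5). Each is a multiple of $\|g\|_R^2$ for a level-$j$ image $g$, namely $\mathbf Bc$ or $\mu_j-\mathbf Q^j\mathbf Bc$.

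Represent $g$ in a dictionary consisting of the level-$j$ impulses, of rank $j$, and the images $\mathbf Q^jb_i$ for directions of level $h>j$, of rank $h$. For a direction of level $h\le j$, the image $\mathbf Q^jb_i$ has at most $2^d$ nonzero entries. So every $\mathbf Q^jb_i$ is a combination of $O(1)$ dictionary elements, and $\mu_j$ is a combination of $p_j$ of them.

A dictionary element $\psi$ has a nonzero $\mathbf R$-inner product with only $O(1)$ elements of each rank at least its own. These products can be tabulated once in $O(K^2p_j)$ operations, by summing over the support of $\psi$. With each $\psi$, store its coefficient and the contribution to $\psi'\mathbf Rg$ from elements of strictly lower rank.

Changing one coefficient alters $O(K)$ stored numbers. Evaluating $\psi'\mathbf Rg$ requires its stored number and $O(K)$ further terms. Over all the roughness terms, a change or query thus costs $O(K^2)$ for $c_i$ and $O(Kp_j)$ for $\mu_j$.

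*Data term.* Store

$$u_j=\mathbf D_j\mu_j,\qquad\zeta_j=\sum_{h<j}\mathbf E_j'\mathbf W\mathbf E_hu_h .$$

The gradient of the data term in $\mu_j$ is

$$4\,\mathbf D_j'\Bigl[\zeta_j+\mathbf W_j\bigl(u_j+\mathbf P_j(u_{j+1}+\mathbf P_{j+1}(u_{j+2}+\cdots))\bigr)\Bigr].$$

When $u_j$ changes by $\delta u$, add $\mathbf P_{h-1}'\cdots\mathbf P_j'\mathbf W_j\,\delta u$ to $\zeta_h$, successively for $h=j+1,\ldots,J$. Both operations touch only levels $h\ge j$, so they cost $O(\sum_{h\ge j}T_h)=O(T_j)$.

Finally, (15) is a clipped scalar step for $c_i$. For $\mu_j$ it is a linear system in the level-$j$ matrix $\mathbf R$, which fast sine transforms solve in $O(Kp_j)$ operations.

## Appendix C
## A Cascade for Tomography

We treat the lines assigned to the first axis. The other axes are handled identically and the results are stacked.

Put $D=2d-2$ and $s=d-\frac12$. Here $\|\cdot\|_{(r)}$ is the Sobolev norm of order $r$. Level $j$ has mesh width $\delta=2^j/n$. A level-$j$ image $m$ defines a piecewise-constant function $\bar m$ and a continuous function $f=\rho_\delta*\bar m$. All such functions are supported in a fixed cube $\Omega$. Lines that miss $\Omega$ are given zero rows throughout.

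### Three standard estimates

Let $\chi$ be a smooth function of compact support that equals $1$ on $[-1,1]^{d-1}$, and put

$$Xf(a,v)=\chi(v)\int f(z,a+zv)\,dz .$$

This function has support in a fixed cube. Regard it as a function on a $D$-dimensional torus whose period is a sufficiently large fixed integer. For a continuous $u$ on this torus, define

$$[\mathcal Su]_l=n\,g_l\sqrt{1+\|v_l\|^2}\;u(a_l,v_l),\qquad[u]_\delta^2=\delta^D\sum_{\text{cells}}\;\sup_{\text{cell}}|u|^2,$$

where the cells are those of the grid of spacing $\delta$. The tube projector is $\mathcal SXf$ at level $0$.

A cell contains $(n\delta)^D$ bins, so (13) gives

$$\|\mathcal Su\|_W\le C\sqrt{\bar w}\;n^d\,[u]_\delta . \tag{16}$$

Since $s>D/2$, rescaling to unit cells and applying the Sobolev embedding on each gives

$$[u]_\delta\le C\bigl(\|u\|_{(0)}+\delta^s\|u\|_{(s)}\bigr). \tag{17}$$

Finally, projection gains half a derivative (cf. [23, Ch. II]):

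$$\|Xf\|_{(r)}\le C\|f\|_{(r-1/2)},\qquad0\le r\le d,\quad\operatorname{supp}f\subset\Omega. \tag{18}$$

To verify (18), note that the Fourier transform of $Xf$ in $a$, at frequency $\omega$, is

$$\chi(v)\,\hat f(-v\cdot\omega,\omega). \tag{19}$$

For fixed $\omega$, the image of the measure $\chi(v)^2dv$ under $v\mapsto v\cdot\omega$ has density $O(1/\|\omega\|)$ and is supported within $O(\|\omega\|)$ of the origin. Hence

$$\|Xf\|_{(0)}^2\le C\int|\hat f(\xi)|^2\,\|\xi\|^{-1}d\xi .$$

Compact support gives $|\hat f(\xi)|\le C\|f\|_{(-1/2)}$ for $\|\xi\|\le1$, and $\|\xi\|^{-1}$ is locally integrable. This proves the case $r=0$.

For integer $r$, differentiate under the integral sign. The result is a sum of transforms of the same kind, applied to polynomial multiples of derivatives of $f$ of order at most $r$. The remaining $r$ follow by interpolation, after composing $X$ with a smooth cutoff equal to $1$ on $\Omega$.

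### Construction

Let $u=Xf$. Let $u^\circ$ be obtained from $u$ by discarding the frequencies $\|\omega\|_\infty>1/\delta$ in the variable $a$. We compute $u^\circ$ at the nodes of the $\delta$-grid.

By (19), this requires $\hat f$ at $O(\delta^{-D})$ points, followed by FFTs in $a$. Each value of $\hat f$ is a known factor of size at most $\delta^d$ times a trigonometric polynomial with coefficients $m$.

We use the nonuniform FFT [24], [25]. It is a fixed linear algorithm that evaluates a $d$-variate trigonometric polynomial with $M^d$ coefficients $m$ at $N'$ prescribed points, with error at most $\varepsilon_0\|m\|_1$ at each, in

$$O\bigl(M^d\log(2M)+N'\log^d(1/\varepsilon_0)\bigr)$$

operations. Its transpose has the same cost.

Take $\varepsilon_0=(2n)^{-(d+1)}$, and let $\mathbf G_jm$ be the real part of the computed nodal values. Products with $\mathbf G_j$ and $\mathbf G_j'$ cost $O(K^d\delta^{-D})$. Let $I_j$ be multilinear interpolation from the $\delta$-grid. The *Fourier-slice projector* is $\mathcal SI_0\mathbf G_0$.

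For either choice of $\mathbf A$, take $\mathbf A_j=\mathbf G_j$ for $j\ge1$ and $\mathbf P_0=\mathcal SI_1$. For $j\ge1$, let $\mathbf P_j$ interpolate from the $2\delta$-grid to the $\delta$-grid. The grids are nested, so $\mathbf E_j=\mathcal SI_j$ for $j\ge1$. The matrices $\mathbf P_j$ and $\mathbf W_j$ have $O(1)$ entries per row and can all be assembled in $O(N+n^D)$ operations. This gives the costs used in Theorem 3.

### Defects

Put $\mathcal E=\delta^{d/2-1}\|m\|_R$ and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Because of the zero boundary values, the discrete Poincaré inequality gives $\|\bar m\|_{(0)}\le\mathcal E$.

A shift by at most $\delta$ along an axis changes $\bar m$ by at most $\delta\mathcal E$ in $L^2$. Averaging over these shifts and using Plancherel's identity yields

$$\int\min\{\langle\xi\rangle,\delta^{-1}\}^2\,|\hat{\bar m}(\xi)|^2\,d\xi\le C\mathcal E^2 .$$

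Since $\rho$ is an even probability density of compact support, $|1-\hat\rho(\delta\xi)|\le C\min\{\delta^2\|\xi\|^2,1\}$. Combining these facts with (10),

$$\|f\|_{(1)}\le C\mathcal E,\qquad\|f\|_{(d-1)}\le C\delta^{2-d}\mathcal E,\qquad\|f-\bar m\|_{(-1/2)}\le C\delta^{3/2}\mathcal E. \tag{20}$$

By (18),

$$\|u\|_{(3/2)}\le C\mathcal E,\qquad\delta^s\|u\|_{(s)}\le C\delta^{3/2}\mathcal E. \tag{21}$$

Call a function *small* if its norm $[\cdot]_\delta$ is at most $C\delta^{3/2}\mathcal E$.

*First, $u-I_j\mathbf G_jm$ is small.* By (17) and (21), any part of the Fourier series of $u$ that contains only frequencies above $1/\delta$ is small. In particular, $u-u^\circ$ is small.

Split $u^\circ=u_{\rm lo}+u_{\rm hi}$ at total frequency $1/\delta$. On each cell, the error of multilinear interpolation of $u^\circ$ is at most

$$C\delta^2\sup|\nabla^2u_{\rm lo}|+2\sup|u_{\rm hi}| .$$

The function $u_{\rm hi}$ is small. By (17), $[\nabla^2u_{\rm lo}]_\delta\le C\delta^{-1/2}\|u\|_{(3/2)}$. So the interpolation error is small.

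Since $\|m\|_1\le\delta^{-d}\mathcal E$, the nonuniform FFT changes each nodal value by at most $C\varepsilon_0\delta^{1-d}\mathcal E\le C\delta^2\mathcal E$. Its contribution is also small.

*Second, $u$ differs by a small function from its counterpart on the next level.* For $j<J$, let $f^+=\rho_{2\delta}*\overline{\mathbf Qm}$ and $u^+=Xf^+$. By (3), these satisfy (20) and (21) with the same $\mathcal E$, up to constants.

The function $g=\bar m-\overline{\mathbf Qm}$ satisfies $\|g\|_{(0)}\le C\delta\mathcal E$ and has zero mean on every cell of side $2\delta$. By the Poincaré inequality and duality, $\|g\|_{(-1)}\le C\delta^2\mathcal E$. Hence

$$\|g\|_{(-1/2)}\le\|g\|_{(0)}^{1/2}\,\|g\|_{(-1)}^{1/2}\le C\delta^{3/2}\mathcal E .$$

Together with (20), this gives $\|f-f^+\|_{(-1/2)}\le C\delta^{3/2}\mathcal E$. Then (18), (21), and (17) show that $u-u^+$ is small.

For $j<J$, write

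$$\mathbf E_j\mathbf D_jm=(\mathbf E_j\mathbf A_jm-\mathcal Su)+\mathcal S(u-u^+)+(\mathcal Su^+-\mathbf E_{j+1}\mathbf A_{j+1}\mathbf Qm).$$

The first term is zero for the tube projector at level $0$. Otherwise it is $\mathcal S$ applied to a small function. The same holds for the second term, and for the third with $2\delta$ in place of $\delta$. For $j=J$ we have $\delta=1$, and $u$ itself is small by (17) and (21).

In every case, (16) gives

$$\|\mathbf E_j\mathbf D_jm\|_W\le C\sqrt{\bar w}\;n^d\,\delta^{(d+1)/2}\,\|m\|_R=C\sigma\,2^{j(d+1)/2}\sqrt\beta\,\|m\|_R .$$

These are the defects used in Theorem 3. □
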